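# Cross-Influence Bootstrap: $\log^{4/3}n$ Refits Are Necessary and Sufficient for the Variance of a Nonlinear Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulating a bootstrap variance to relative accuracy $n^{-1/2}$ ordinarily takes on the order of $n$ refits. Orthogonal Bootstrap lowers this to $O(1)$ when the statistic is close to linear in the data, a property that fails once the dimension is comparable to the sample size. We determine the cost without linearity. For smooth statistics of Gaussian bootstrap weights, with the influence function available at each refit, the optimal number of refits for relative error $\varepsilon\gtrsim n^{-1/2}$ is

$$\Theta\Big(\log\tfrac1\varepsilon+\frac{\log^{5/3}(1/\varepsilon)}{\log^{1/3}n}\Big).$$

At $\varepsilon\asymp n^{-1/2}$ this is $\Theta(\log^{4/3}n)$. The rate is attained by **Cross-Influence Bootstrap**, which combines inner products of influence functions at correlated resamples. The lower bound holds for all adaptive randomized algorithms. Any method that uses the influence function only at the original fit needs $\Omega(\varepsilon^{-2})$ refits, and so does any method for the bootstrap mean. We also obtain asymptotically exact confidence intervals for high-dimensional estimators from $O(\log^{4/3}n)$ refits.

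## 1 Introduction

The output of a model fitted to data inherits the randomness of those data. The bootstrap measures this input uncertainty by reweighting the sample and refitting the model. With $B$ refits, its variance estimate has relative simulation error of order $B^{-1/2}$. Matching the usual statistical error $n^{-1/2}$ therefore takes about $n$ refits, which is prohibitive when one fit is already expensive.

Liu, Blanchet, Ying and Lu (2024) showed that influence functions can remove this cost. Their Orthogonal Bootstrap computes the variance of the linear part of the statistic exactly and simulates only the remainder. When the remainder is smaller than the linear part by a factor $n^{-1/2}$, a bounded number of refits suffices.

In high dimension the remainder is not small. Take one of their examples, the squared norm of a mean, with Gaussian weights. The linear part has variance $4\bar x^\top\hat\Sigma\bar x/n$ and the remainder has variance $2\operatorname{tr}(\hat\Sigma^2)/n^2$. For isotropic data of dimension $d\asymp n$, both are of order $1/n$, and the control variate saves only a constant factor. Can influence functions still make the bootstrap cheap when no linear approximation is accurate?

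We show that they can, and we find the optimal cost. The variance of a smooth statistic is an integral, over the correlation between two resamples, of the expected inner product of their influence vectors. In high dimension, one such inner product is already close to its expectation. The simulation thus becomes a one-dimensional quadrature problem, in which $B$ refits supply about $B^2$ nodes. The geometry of $B$ points restricts where those nodes can lie, and this restriction produces the exponent $4/3$.

### 1.1 Related Work

Linear control variates for the bootstrap go back at least to Davison, Hinkley and Schechtman (1986). Liu et al. (2024) proved the $O(1)$ bound for functionals with a Lipschitz derivative in a fixed kernel maximum mean discrepancy (MMD). We keep that smoothness condition and let the effective dimension be proportional to $n$. Lam and Qian (2022) reduce a different cost, that of noisy inner simulation runs.

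The Cheap Bootstrap (Lam, 2022) gives valid intervals from few refits by using a Student quantile in place of an accurate variance estimate. He and Lam (2024) prove that the resulting extra width is unavoidable within a class of gradient-free methods. Recent extensions treat higher-order coverage (He, Lam and Yan, 2026) and bagging (RoyChowdhury and Lam, 2026). These methods do not improve the $B^{-1/2}$ accuracy of the variance estimate.

Several of our ingredients are classical. The covariance identity can be found in Houdré, Pérez-Abreu and Surgailis (1998). Concentration of its integrand is the core of Chatterjee's (2009) second-order Poincaré inequality; see also Nourdin, Peccati and Reinert (2009). Combining these with the exponential sums of Braess and Hackbusch (2005), at two refits per node, would give $O(\log^2(1/\varepsilon))$ refits, although we have not seen this stated. Extracting many nodes from few points resembles the design of nested sensor arrays (Pal and Vaidyanathan, 2010).

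Our lower bound uses Blaschke products in the manner of the quadrature bounds of Newman (1979) and Andersson (1980). It also conditions an isotropic Gaussian field on adaptive queries, as Benning and Döring (2026) do for optimization.

### 1.2 Contribution

- We propose Cross-Influence Bootstrap and prove a finite-sample error bound that needs no linear approximation.
- We determine the number of refits needed for the variance, up to constants, at every accuracy down to order $n^{-1/2}$.
- We prove that Orthogonal Bootstrap, and every method using the same information, needs exponentially more refits in this regime. So does every method for the bootstrap mean.
- We construct confidence intervals based on the true sampling variance, at the same polylogarithmic cost.

### 1.3 Organization of the Paper

Section 2 presents the variance estimator and its optimality. Section 3 treats confidence intervals, and Section 4 gives examples. Complete proofs are in the appendix.

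### 1.4 Notation

Throughout, $Z\sim N(0,I_n)$ is independent of the data. We write $\mathbb E_*$ and $\operatorname{Var}_*$ for moments given the data. Two standard Gaussian vectors have *correlation $\rho$* if they are jointly Gaussian with cross-covariance $\rho I$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the operator norm of a matrix or multilinear form. The positive constants $c,C$ may change from line to line and never depend on $n$ or $\varepsilon$.

## 2 Variance Estimation via Cross-Influence Bootstrap

We consider bootstrap weights generated smoothly from $Z$. Examples are the multiplier weights $1+Z_i-\bar Z$ and nonnegative weights $T(Z_i)$ for a smooth function $T$. Let $f(z)$ be the output of the model fitted with the weights generated from $z$. The target is

$$V=V(f)=\operatorname{Var}_*f(Z).$$

A **refit** at $z$ returns $f(z)$ and $\nabla f(z)$. By the chain rule, $\nabla f(z)$ is read off from the influence function of that fit. For an M-estimator it costs one extra linear solve (Koh and Liang, 2017).

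If $Z_t$ has correlation $e^{-t}$ with $Z$, then

$$V=\int_0^\infty e^{-t}\,\mathbb E_*\langle\nabla f(Z),\nabla f(Z_t)\rangle\,dt.\tag{1}$$

We discretize (1) on a sumset. An **$\eta$-rule** consists of finite sets $A,A'\subset[0,\infty)$ and real weights $\omega_{ab}$ such that

$$\sup_{x\ge1}\Big|\sum_{a\in A,\,b\in A'}\omega_{ab}e^{-(a+b)x}-\frac1x\Big|\le\eta .$$

Its *size* is $|A|+|A'|$ and its *mass* is $W=\sum|\omega_{ab}|e^{-(a+b)}$. Rules do not depend on the data. Appendix B.1 constructs them explicitly.

> **Algorithm 1: Variance Estimation via Cross-Influence Bootstrap**
>
> **Input:** an $\eta$-rule $(A,A',\omega)$. **Output:** an estimate of $V$.
>
> 1. Draw independent standard Gaussian vectors $Z$, $(\zeta_a)_{a\in A}$ and $(\zeta'_b)_{b\in A'}$.
> 2. For $a\in A$, refit at $e^{-a}Z+\sqrt{1-e^{-2a}}\,\zeta_a$ and store the gradient $I_a$.
> 3. For $b\in A'$, refit at $e^{-b}Z+\sqrt{1-e^{-2b}}\,\zeta'_b$ and store the gradient $I'_b$.
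> 4. Return $\hat V=\sum_{a,b}\omega_{ab}\,e^{-(a+b)}\langle I_a,I'_b\rangle$.

The algorithm is nonadaptive, so all refits can run in parallel.

### 2.1 Provable Improvement of Cross-Influence Bootstrap

Let $\nabla f$ be locally Lipschitz, and suppose that

$$\mathcal E=\mathbb E_*|\nabla f(Z)|^2,\qquad \kappa=\big(\mathbb E_*\|\nabla^2f(Z)\|^4\big)^{1/4}\big(\mathbb E_*|\nabla f(Z)|^4\big)^{1/4}$$

are finite.

**Theorem 2.1.** *Algorithm 1 satisfies*

$$\big(\mathbb E_*(\hat V-V)^2\big)^{1/2}\le\eta\,\mathcal E+2W\kappa .\tag{2}$$

*For every $\eta\in(0,1/2]$ and $S\ge0$, with $L=\log(1/\eta)$, there is an $\eta$-rule with*

$$W\le Ce^S,\qquad\text{size}\le C\Big(L+\frac{L^{5/3}}{(L+S)^{1/3}}\Big),\tag{3}$$

*where $C$ is an absolute constant.*

**Remark 2.2.** Chatterjee (2009, Theorem 2.2) bounds the total variation distance from $f(Z)$ to a normal law by $2\sqrt5\,\kappa/V$. With $S=0$, the simulation noise in (2) is thus small whenever that inequality certifies approximate normality. The linear part of $f$ may even be zero.

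### 2.2 Optimality of Cross-Influence Bootstrap

**Assumption 2.3.** We have $V(f)>0$, and $\nabla f$ is Lipschitz on $\mathbb R^n$ with constant $D\sqrt{V(f)/n}$.

Let $\mathcal F_n(D)$ be the class of such functions. Section 4.1 shows that this is the Lipschitz condition of Liu et al. (2024), with the top eigenvalue of the kernel covariance bounded and its trace unrestricted.

An algorithm may choose its refits adaptively and at random, and it receives exact answers. Let $B^*(\varepsilon,n)$ be the least $B$ for which some algorithm with at most $B$ refits achieves $|\hat V-V|\le\varepsilon V$ with probability at least $2/3$, for every $f\in\mathcal F_n(D)$.

**Theorem 2.4.** *There is an absolute constant $D_0$ with the following property. For $D\ge D_0$ and $Cn^{-1/2}\le\varepsilon\le c$,*

$$B^*(\varepsilon,n)\asymp\log\frac1\varepsilon+\frac{\log^{5/3}(1/\varepsilon)}{\log^{1/3}n},$$

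*where all constants depend only on $D$. Algorithm 1 attains this rate.*

The theorem is proved in Appendices B.1–B.6. The following sketch explains the exponents.

**Informal Proof.** Accuracy $e^{-L}$ in (1) calls for about $L$ nodes in each of about $L$ dyadic ranges of $t$. Suppose we spend $p$ refits per range. Pairing them with the refits of the next $k$ finer ranges gives $p^2k$ nodes per range, so $L\approx p^2k$ and $B\approx p^3k$. These nodes form $p$ tight clusters, and interpolating through them amplifies noise by about $e^{pk^2}$. The noise is $n^{-1/2}$, so we need $pk^2\lesssim\log n$. When $L\asymp\log n$, the best choice is $p\asymp k\asymp\log^{1/3}n$. For the lower bound, we show that the pairwise distances of *any* $p^3k/4$ points are clustered in this way over some window of scales. A change of variance can be hidden in that window. $\square$

The logarithmic cost depends on having influence functions at the refits, and it does not extend to the mean.

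**Theorem 2.5.** *In the range of Theorem 2.4, each of the following tasks requires $\Omega(\varepsilon^{-2})$ refits to succeed with probability $2/3$ on $\mathcal F_n(D)$:*

*(a) estimating $V$ to within $\varepsilon V$, when refits return only values and derivatives are available only at $z=0$;*

*(b) estimating $\mathbb E_*f(Z)$ to within $\varepsilon\sqrt V$, even when every refit returns its gradient.*

**Remark 2.6.** The target accuracy in Liu et al. (2024) is $\varepsilon\asymp n^{-1/2}$. At that accuracy, part (a) shows that the Standard and Orthogonal Bootstraps need $\Omega(n)$ refits on $\mathcal F_n(D)$. Algorithm 1 needs $O(\log^{4/3}n)$. Part (b) shows that simulating the bootstrap bias is exponentially harder than simulating the variance, although both cost $O(1)$ in the linear regime.

## 3 Confidence Intervals via Cross-Influence Bootstrap

In high dimension, the bootstrap variance can differ from the sampling variance (El Karoui and Purdom, 2018). We remove this discrepancy by applying Algorithm 1 to a smooth version of half-sampling (McCarthy, 1969).

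**Assumption 3.1.** The observations $X_1,\dots,X_{2n}$ are i.i.d., and their law may depend on $n$. The weighted estimator $\phi(w)$ is twice continuously differentiable in $w\in[0,1]^{2n}$. It is invariant under permutations of the pairs $(X_i,w_i)$, and it does not depend on $X_i$ when $w_i=0$.

Fix $z_0>0$ and a smooth function $T:\mathbb R\to[0,1]$ with bounded derivatives that vanishes on $(-\infty,z_0]$. Set

$$f(z)=\phi\big(T(z_1),\dots,T(z_n),T(-z_1),\dots,T(-z_n)\big).$$

The fits $f(Z)$ and $f(-Z)$ use disjoint observations. Assume $\mathbb Ef(Z)^2<\infty$, and define

$$\hat\theta=\tfrac12\big(f(Z)+f(-Z)\big),\qquad\theta=\mathbb E[\hat\theta\mid Z],\qquad\sigma^2=\mathbb E(\hat\theta-\theta)^2 .$$

The target $\theta$ is the mean of the estimator over fresh data, for the weights actually used.

Let $\hat\sigma^2$ be the positive part of the output of Algorithm 1 applied to $g(z)=\frac12(f(z)-f(-z))$. Each gradient of $g$ costs two refits. Define $\bar{\mathcal E}$ and $\bar\kappa$ as $\mathcal E$ and $\kappa$ for $f$, with $\mathbb E$ in place of $\mathbb E_*$. Put $\pi_0=\mathbb P(|Z_1|<z_0)$.

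**Theorem 3.2.** *Under Assumption 3.1,*

$$\big(\mathbb E(\hat\sigma^2-\sigma^2)^2\big)^{1/2}\le\eta\,\bar{\mathcal E}+2W\bar\kappa/\sqrt{\pi_0}.$$

*Take $\eta=n^{-1/2}$ and $S=0$, which uses $O(\log^{4/3}n)$ refits. If $\bar\kappa+\bar{\mathcal E}/\sqrt n=o(\sigma^2)$, then $\hat\sigma/\sigma\to1$ in probability and*

$$\mathbb P\big(|\hat\theta-\theta|\le z_{1-\alpha/2}\,\hat\sigma\big)\to1-\alpha ,$$

*where $z_{1-\alpha/2}$ is the standard normal quantile.*

**Remark 3.3.** Asymptotic normality of $\hat\theta$ is part of the conclusion. The smoothness conditions concern only derivatives in the weights, so the observations may be discrete.

## 4 Examples

### 4.1 Functionals That Are Smooth in MMD

Let $x_1,\dots,x_n$ be the kernel embeddings of the observations. Let $h$ be a functional on the Hilbert space with $L_h$-Lipschitz derivative. Multiplier weights give

$$f(z)=h\Big(\bar x+\frac1n\sum_iz_i(x_i-\bar x)\Big).$$

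Let $\lambda$ be the top eigenvalue of the empirical covariance operator. The linear map inside $h$ has squared norm $\lambda/n$, so $\nabla f$ is $(L_h\lambda/n)$-Lipschitz. Hence $f\in\mathcal F_n(D)$ whenever $nV\ge(L_h\lambda/D)^2$. For isotropic sub-Gaussian data in dimension $d=O(n)$, we have $\lambda=O_p(1)$.

Conversely, take $x_i=\sqrt n\,e_i\in\mathbb R^n$. Then $\lambda=1$, and the linear map is $n^{-1/2}$ times a projection of rank $n-1$. Every member of $\mathcal F_{n-1}(D)$, scaled to variance $1/n$, arises in this way with $L_h\le2D$. Our lower bounds therefore hold within this model.

### 4.2 Regularized Regression in Proportional Dimension

Let $X_i=(x_i,y_i)$, where $x_i\in\mathbb R^d$ has bounded sub-Gaussian norm and $d=O(n)$. No model is assumed for $y_i$. Let the loss $\ell(y,\cdot)$ be convex and $C^3$ with its first three derivatives uniformly bounded, as in logistic regression. For an independent test point $x_0$ distributed as $x_1$, put

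$$\hat\beta(w)=\arg\min_\beta\sum_iw_i\,\ell\big(y_i,x_i^\top\beta/\sqrt n\big)+\tfrac12|\beta|^2,\qquad\phi(w)=x_0^\top\hat\beta(w)/\sqrt n .$$

We apply Section 3 conditionally on $x_0$.

**Proposition 4.1.** *Averaged over $x_0$, we have $\mathbb E\bar{\mathcal E}\le C$ and $\mathbb E\bar\kappa\le C\sqrt{(\log n)/n}$.*

Thus $O(\log^{4/3}n)$ refits estimate the sampling variance of the prediction $\hat\theta$ to within $O_p(\sqrt{(\log n)/n})$. The interval is asymptotically exact whenever $\sigma^2$ is of larger order than this.

## 5 Conclusion and Discussion

Influence functions reduce the cost of the bootstrap variance exponentially, even for statistics that are far from linear. The optimal cost at accuracy $n^{-1/2}$ is $\Theta(\log^{4/3}n)$ refits.

The results have three limits. They concern smoothly generated weights and do not cover multinomial resampling. The interval of Section 3 is for the mean of a two-half average, so it does not correct the bias of the estimator. Finally, we have not optimized the constants or tested the rules numerically.

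## Impact Statement

This work is theoretical. It may lower the computing cost of reporting uncertainty for large models.

## References

Andersson, J.-E. (1980). Optimal quadrature of $H^p$ functions. *Math. Z.* 172.

Benning, F. and Döring, L. (2026). Gradient span algorithms make predictable progress in high dimension. *JMLR* 27.

Braess, D. and Hackbusch, W. (2005). Approximation of $1/x$ by exponential sums in $[1,\infty)$. *IMA J. Numer. Anal.* 25.

Chan, T. M. (1998). Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.* 20.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.

Davison, A. C., Hinkley, D. V. and Schechtman, E. (1986). Efficient bootstrap simulation. *Biometrika* 73.

Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7.

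El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *JMLR* 19.

He, S. and Lam, H. (2024). Statistically optimal uncertainty quantification for expensive black-box models. arXiv:2408.05887.

He, S., Lam, H. and Yan, Y. (2026). Studentized cheap bootstrap: achieving higher-order coverage accuracy with low computation. arXiv:2606.25968.

Houdré, C., Pérez-Abreu, V. and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.* 4.

Koh, P. W. and Liang, P. (2017). Understanding black-box predictions via influence functions. *ICML*.

Lam, H. (2022). A cheap bootstrap method for fast inference. arXiv:2202.00090.

Lam, H. and Qian, H. (2022). Subsampling to enhance efficiency in input uncertainty quantification. *Oper. Res.* 70.

Liu, K., Blanchet, J., Ying, L. and Lu, Y. (2024). Orthogonal Bootstrap: efficient simulation of input uncertainty. *ICML*. arXiv:2404.19145.

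McCarthy, P. J. (1969). Pseudo-replication: half samples. *Rev. Int. Stat. Inst.* 37.

Newman, D. J. (1979). Quadrature formulae for $H^p$ functions. *Math. Z.* 166.

Nourdin, I., Peccati, G. and Reinert, G. (2009). Second order Poincaré inequalities and CLTs on Wiener space. *J. Funct. Anal.* 257.

Pal, P. and Vaidyanathan, P. P. (2010). Nested arrays: a novel approach to array processing with enhanced degrees of freedom. *IEEE Trans. Signal Process.* 58.

RoyChowdhury, A. and Lam, H. (2026). Enhancing statistical-computational balance in uncertainty quantification of bagging: a cheap bootstrap approach. arXiv:2610.16243.

Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.

---

## Organization of the Appendix

Appendix A collects background facts. Appendix B proves the upper bound (B.1–B.2), the lower bounds (B.3–B.7) and the coverage theorem (B.8). Appendix C proves Proposition 4.1.

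## A Preliminaries

### A.1 Gaussian Identities

We use the following standard facts (see Nourdin et al., 2009). Let $V_j$ be the variance of the degree-$j$ Hermite component of $f$. Then

$$V=\sum_{j\ge1}V_j,\qquad\mathcal E=\sum_jjV_j,\qquad\mathbb E_*\|\nabla^2f\|_F^2=\sum_jj(j-1)V_j.\tag{4}$$

If $Z,Z'$ have correlation $\rho\in[-1,1]$, then

$$\mathbb E_*\langle\nabla f(Z),\nabla f(Z')\rangle=\sum_jjV_j\rho^{j-1}.\tag{5}$$

This gives (1) and, by polarization, its version for covariances.

The Gaussian Poincaré inequality states that $\operatorname{Var}\psi(Y)\le\|\operatorname{Cov}Y\|\,\mathbb E|\nabla\psi(Y)|^2$ for a Gaussian vector $Y$. The covariance of $(Z,Z')$ has norm at most $2$, so

$$\operatorname{Var}_*\langle\nabla f_1(Z),\nabla f_2(Z')\rangle\le2\mathbb E_*|\nabla^2f_1(Z)\nabla f_2(Z')|^2+2\mathbb E_*|\nabla^2f_2(Z')\nabla f_1(Z)|^2.\tag{6}$$

For $f_1=f_2=f$, the right side is at most $4\kappa^2$.

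Let $\varphi_\Sigma$ be the density of $N(0,\Sigma)$ on $\mathbb R^d$. If $(1-\gamma)\Sigma\preceq\Sigma'\preceq(1+\gamma)\Sigma$ with $\gamma\le1/2$, then comparing determinants and inverses gives

$$\log\big(\varphi_{\Sigma'}(x)/\varphi_\Sigma(x)\big)\ge-\gamma\,(d+x^\top\Sigma^{-1}x).\tag{7}$$

### A.2 From Randomness in the Weights to Randomness in the Data

The next lemma is a variant of the inequality of Dembo, Kagan and Shepp (2001).

**Lemma A.1.** *Let $X=(X_i)$ have independent coordinates and be independent of $\zeta$. Let $Y=Y(X,\zeta)$ be square integrable. Suppose that for each $i$ there is an event determined by $\zeta$, of probability at least $\pi_0$, on which $Y$ does not depend on $X_i$. Then $\operatorname{Var}Y\le\pi_0^{-1}\mathbb E\operatorname{Var}(Y\mid X)$.*

*Proof.* For fixed $\zeta$, let $Y=\sum_JY_J$ be the Hoeffding decomposition in $X$. For $J\ne\emptyset$, the term $Y_J$ vanishes on a $\zeta$-event of probability at least $\pi_0$. Cauchy–Schwarz gives $\mathbb E(\mathbb E_\zeta Y_J)^2\le(1-\pi_0)\mathbb EY_J^2$. Summing over $J\neq\emptyset$ gives $\operatorname{Var}\mathbb E[Y\mid X]\le(1-\pi_0)\operatorname{Var}Y$. The law of total variance finishes the proof. $\square$

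## B Proof of Main Results

### B.1 Quadrature on Sumsets

We approximate $1/x=\int_0^\infty e^{-xt}dt$ one dyadic interval at a time. For $x>0$ and $t\ge\tau$,

$$|\partial_t^Ne^{-xt}|/N!\le x^Ne^{-x\tau}/N!\le\tau^{-N}.\tag{8}$$

**Lemma B.1.** *Let $p\ge2$ and $M\ge1$ be integers, and take $J$ consecutive dyadic intervals $[\tau,2\tau]$. There are sets $A,A'$ with $|A|+|A'|\le2pJ+M$ such that each interval has a quadrature formula with nodes in $A+A'$ and the following properties. Its error on $e^{-xt}$ is at most $\tau2^{-pM}$ for all $x>0$. Its absolute weights sum to at most $\tau(16p^3)^M2^{M^2/p}$.*

*Proof.* Use the coordinate $s=2t/\tau-3\in[-1,1]$. Let $s_1,\dots,s_p$ be the zeros of the Chebyshev polynomial $T_p$, and let $\beta_l=p^{-3}2^{-l/p}$ for $1\le l\le M$. We integrate the polynomial that interpolates at the $pM$ nodes $s_i+\beta_l$.

In the coordinate $t$, these nodes are $a+b$ with $a=\tau(s_i+3)/2$ and $b=\tau2^{-l/p}/(2p^3)$. Over the $J$ intervals there are $pJ$ values of $a$. All values of $b$ lie on one geometric grid of ratio $2^{1/p}$, so there are at most $pJ+M$ of them.

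On $[-1-p^{-3},1]$ we have $|T_p|\le\cosh\sqrt{2/p}\le2$. Markov's inequality then gives $|T_p'|\le2p^2$ there. Also $|T_p'(s_i)|\ge p$, $1-|s_i|\ge p^{-2}$, and $|T_p''|\le p^4/3$ on $[-1,1]$. For $l\ne l'$, Taylor's formula therefore gives

$$|T_p(s_i+\beta_l-\beta_{l'})|\ge\tfrac p2|\beta_l-\beta_{l'}|\ge\tfrac14p^{-3}2^{-M/p}.$$

In particular, the nodes are distinct. The Lagrange polynomial of the node $s_i+\beta_l$ is

$$\frac{T_p(s-\beta_l)}{(s-\beta_l-s_i)T_p'(s_i)}\prod_{l'\ne l}\frac{T_p(s-\beta_{l'})}{T_p(s_i+\beta_l-\beta_{l'})}.$$

Its modulus on $[-1,1]$ is at most $2p(8p^32^{M/p})^{M-1}$. Integrating and summing over the $pM$ nodes gives the bound on the weights.

The monic node polynomial in $t$ equals $\prod_l2(\tau/4)^pT_p(s-\beta_l)$. Since $p\ge2$, its modulus is at most $(\tau/2)^{pM}$. The interpolation remainder formula and (8) give the error bound. $\square$

**Proof of (3).** Choose an integer $m\asymp L$ with $(2m+2)2^{-m}\le\eta$. Use the intervals with $\tau=2^{-j}$ for the integers $-\log_2m\le j\le m$. Their total length is at most $2m$. For $x\ge1$, the omitted part of the integral is at most $2^{-m}+e^{-m}$. It is thus enough to achieve error $\tau2^{-m}$ on each interval. We have two ways to do so.

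- *Gauss–Legendre quadrature* with $m$ nodes, placed in $A$, with $0\in A'$. Taylor expansion at the midpoint and (8) bound the error by $2\tau4^{-m}$. The weights are positive, so setting $x=1$ shows that all intervals treated this way contribute at most $2$ to the mass.
- *Lemma B.1* with $M\le m/2$ and $p=\lceil m/M\rceil$. A block of $J$ intervals has size at most $4mJ/M+M$. The absolute weights on an interval sum to at most $\tau2^{\Psi(M)}$, where $\Psi(M)=M^3/m+3M\log_2(6m/M)$.

For bounded $m$, the first way suffices. Now let $m$ be large, and let $c_0$ be a small absolute constant.

*Case $S\ge m$.* Use one block, with $M=\lfloor c_0\min\{(mS)^{1/3},m\}\rfloor$. Then

$$\Psi(M)\le c_0^3S+3c_0m\log_2(6/c_0)\le S/2 .$$

The mass is at most $2m2^{S/2}\le Ce^S$, and the size is $O(m+m^{5/3}S^{-1/3})$.

*Case $S<m$.* Use Gauss–Legendre quadrature for $j<J_0=\lceil m^{1/3}\rceil$, at size $O(m^{4/3})$. Split the other indices into blocks $J\le j<2J$, for $J=J_0,2J_0,4J_0,\ldots$ up to $m$. In each block take $M=\lfloor c_0J^{2/3}\rfloor$. Since $J\le m\le J^3$, we have $\Psi(M)\le J/2$. The block contributes at most $2\cdot2^{-J/2}$ to the mass and $O(mJ^{1/3})$ to the size. Summing over blocks gives mass $O(1)$ and size $O(m^{4/3})$. $\square$

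### B.2 Improvement when Simulating the Variance

**Proof of (2).** The refits indexed by $a$ and $b$ have correlation $e^{-(a+b)}$. By (5),

$$\mathbb E_*\hat V=\sum_jjV_j\sum_{a,b}\omega_{ab}e^{-(a+b)j}.$$

By (4), this differs from $V$ by at most $\eta\mathcal E$. By (6) and Minkowski's inequality, the standard deviation of $\hat V$ is at most $2W\kappa$. $\square$

**Proof of the upper bound in Theorem 2.4.** Put $H=D\sqrt{V/n}$. Since $j\le1+j(j-1)/2$, (4) gives $\mathcal E\le V+nH^2/2=(1+D^2/2)V$. The Poincaré inequality gives $\mathbb E_*|\nabla f|^4\le\mathcal E^2+4H^2\mathcal E$. Hence $\kappa\le CV/\sqrt n$.

Take $\eta=c\varepsilon$ and $S=\log(c\varepsilon\sqrt n)$, which is nonnegative in the stated range. For small $c$, the right side of (2) is at most $\varepsilon V/2$, so the failure probability is at most $1/4$. Since $\log(1/\eta)+S=\frac12\log n$, (3) gives the claimed size. $\square$

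### B.3 A Family of Hard Statistics

In B.3–B.7, $n$ is large, as the range of $\varepsilon$ ensures. Let $0\le v_j\le2j^{-12}$ for $1\le j\le K$, and let $\mu\in[0,1]$. Let $G_j$ be independent tensors of order $j$ over $\mathbb R^n$ with i.i.d. standard normal entries. Define

$$F(y)=\mu+\sum_{j=1}^K\sqrt{v_j}\,\langle G_j,y^{\otimes j}\rangle,\qquad\xi_v(q)=\sum_{j=1}^Kv_jq^j.$$

Then $F$ is a Gaussian field with covariance $\xi_v(\langle y,y'\rangle)$. Fix a smooth $\psi$ with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Set

$$f(z)=\psi(|z|/\sqrt n)\,F(z/|z|).$$

**Lemma B.2.** *With probability at least $0.99$, and with $C$ absolute,*

$$\sup\|\nabla^2f\|+\sup\|\nabla^3f\|+|V(f)-\xi_v(1)|+|\mathbb E_*f(Z)-\mu|\le C/\sqrt n .$$

*Proof.* Take a $1/(2j)$-net of the sphere in each of the $j$ arguments of $G_j$. The product net has at most $(1+4j)^{nj}$ points, and $\|G_j\|$ is at most twice the maximum over it. Thus $\mathbb E\|G_j\|\le Cj\sqrt n$. On the unit ball, the derivatives of $F$ of orders $0$ to $3$ are bounded by $1+\sum_j\sqrt{v_j}\,j^3\|G_j\|$, which has mean at most $C\sqrt n$. On $|x|\ge1/4$, the derivatives of $|x|$ and $x/|x|$ have dimension-free bounds. The chain rule gives $\mathbb E\sup\|\nabla^if\|\le Cn^{(1-i)/2}$ for $i=2,3$.

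Let $U,U'$ be independent and uniform on the sphere, and let $q=\langle U,U'\rangle$. Then $\mathbb Eq=0$ and $\mathbb Eq^2=1/n$. For $F_0=F-\mu$,

$$\mathbb E(\mathbb E_UF_0)^2=\mathbb E\xi_v(q)\le C/n,\qquad\mathbb E\,\mathbb E_UF_0^2=\xi_v(1),\qquad\operatorname{Var}(\mathbb E_UF_0^2)=2\mathbb E\xi_v(q)^2\le C/n.$$

Finally, $\psi(|Z|/\sqrt n)$ is independent of $Z/|Z|$, and it differs from $1$ with probability at most $4/n$. So each of the four terms in the lemma has mean $O(n^{-1/2})$. Apply Markov's inequality. $\square$

### B.4 From Exact Refits to Noisy Queries

Exact answers at very close points could reveal high derivatives. We rule this out by rounding the statistic. A **noisy query** at a unit vector $y$ returns

$$(F(y),\nabla F(y),\nabla^2F(y))\in\mathbb R^{1+n+n^2}$$

plus independent $N(0,n^{-2C_0}I)$ noise.

**Lemma B.3.** *There are absolute constants $C_0,D_0$ for which the following holds. Let $D\ge D_0$ and $\varepsilon\ge n^{-1/2}$, and suppose $B^*(\varepsilon,n)\le B\le n$. Then some algorithm with $B$ noisy queries achieves $|\hat V-\xi_v(1)|\le C\varepsilon$ with probability at least $0.64$, whenever $\mu=0$ and $v_1\ge1$.*

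*Proof.* Let $\delta=n^{-C_1}$, with $C_1$ chosen at the end. The exponents $C$ below do not depend on $C_1$.

*A partition of unity.* Following the shifting device of Chan (1998), take the $n+1$ cubic grids of side $\delta$ shifted by $\frac{i\delta}{n+1}(1,\dots,1)$, for $0\le i\le n$. Each coordinate of a point is closer than $\delta/(2n+2)$ to a face in at most one grid. So in some grid, the point is at least that far from all faces.

Give each cube a product bump function, supported in its interior and equal to $1$ at that distance from the faces. Divide by the sum of all bumps. This gives a smooth partition of unity $(\chi_Q)$ with $\|\nabla^i\chi_Q\|\le n^C\delta^{-i}$ for $i\le2$. Each point lies in at most $n+1$ supports.

*The rounded statistic.* Let $P_Q$ be the quadratic Taylor polynomial of $f$ at the center of $Q$, with each partial derivative of order $i\in\{0,1,2\}$ rounded to a grid of mesh $\delta^{5/2-i}$. Shift these rounding grids uniformly at random, independently for each cube and each derivative. Put $\tilde f=\sum_Q\chi_QP_Q$.

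On the event of Lemma B.2, $\|\nabla^i(P_Q-f)\|\le n^C\delta^{5/2-i}$ on $Q$. By Leibniz's rule, $\tilde f-f$ and its first two derivatives are bounded by $n^C\delta^{1/2}$, which is at most $1/n$ for large $C_1$. Hence $\tilde f\in\mathcal F_n(D_0)$ and $|V(\tilde f)-\xi_v(1)|\le C/\sqrt n$.

*Simulation.* Run the given algorithm on $\tilde f$. When it requests $z$, make a noisy query at $z/|z|$, or anywhere if $z=0$. Take $C_0=4C_1$. With probability $1-o(1)$, at every request this gives $f(z)$ and its first two derivatives to within $\delta^3$.

For each cube that contains $z$ and has not been met before, Taylor's formula then gives the order-$i$ derivatives at its center to within $n^C\delta^{3-i}$. Round these values and store them. The shifts of that cube are independent of everything so far. Each stored value therefore differs from the correctly rounded one with probability at most $n^C\delta^{1/2}$.

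Only $n^C$ values are stored. For large $C_1$, all are correct with probability at least $0.99$. They then determine $\tilde f(z)$ and $\nabla\tilde f(z)$ exactly at every request. The success probability is at least $2/3-0.02$. $\square$

### B.5 A Perturbation That the Queries Miss

**Lemma B.4.** *Let $p\ge1$ and $k\ge\max(p,k_0)$ be integers, where $k_0$ is a large absolute constant. Let $y_1,\dots,y_B$ be unit vectors, with $B\le p^3k/4$. There is a real polynomial $u$ of degree at most $e^{Cp^2k}$, with coefficients in $[-1,1]$, such that $u(0)=0$, $u(1)\ge e^{-Cp^2k}$, and*

$$|u^{(j)}(\langle y_b,y_{b'}\rangle)|\le e^{-pk^2/2}\qquad(1\le j\le4,\ \ 1\le b,b'\le B).\tag{9}$$

*If $p=1$, the left side of (9) is zero. The polynomial depends measurably on the vectors.*

*Proof.* Put $h=pk$. Then $B/h\le p^2/4$ and $B\le e^k$.

*Step 1: choosing a window of scales.* For $1\le i\le p^2+1$, join two points when their distance is at most $r_i=e^{-6ki}$. Let $\mathcal P_i$ be the partition into connected components. Each block of $\mathcal P_i$ has diameter at most $Br_i$ and splits into children in $\mathcal P_{i+1}$. Call a block *heavy* if it has more than $h$ points, and *light* otherwise.

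We claim that some step $\mathcal P_i\to\mathcal P_{i+1}$ has the following properties.

1. No block has two heavy children.
2. At most $h$ points pass from a heavy block to a light child.
3. At most $h^2$ pairs lying in a common light block are separated.

The heavy blocks form a forest with at most $B/h$ leaves, so property 1 fails at most $B/h$ times. Each point passes from heavy to light at most once, so property 2 fails at most $B/h$ times. At most $Bh$ pairs ever share a light block, so property 3 fails at most $B/h$ times. There are $p^2>3B/h$ steps, which proves the claim.

Fix such a step and write $r=r_i$. For a pair at distance $d$ with inner product $q$, put $s=\operatorname{artanh}q$. This is a decreasing function of $d$. For $d\le1$,

$$s=\log\big(\sqrt{4-d^2}/d\big)\in[\log(1/d),\,\log(1/d)+1],\qquad|ds/d\log d|\le4/3 .$$

Let $s_*=\log(1/r)+2k+1\le9p^2k$ and $I=[s_*-k,s_*]$.

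Call a pair *near* if $re^{-4k}\le d\le r$, and *far* otherwise. Diagonal pairs are far. For a far pair, $s$ is at distance at least $k$ from $I$.

The blocks of $\mathcal P_{i+1}$ have diameter at most $re^{-5k}$, so every near pair is separated at the chosen step. By properties 1–3, all near pairs, apart from at most $2h^2$ *exceptional* ones, consist of one of at most $h$ points $y$ and a point in the unique heavy child of the block of $y$.

For a fixed such $y$, the distances in these pairs agree up to a factor $1+e^{-k}$. Their values of $s$ therefore agree to within $2e^{-k}$. Choose one *representative* pair for each $y$ that occurs. If $p=1$ there are no heavy blocks, and every near pair is exceptional.

*Step 2: the polynomial.* Form a list $q_1,\dots,q_N$ of inner products. Include each far pair and each exceptional pair once, and each representative $h$ times. The list has at most $B^2$ far entries and at most $3h^2$ near entries. Put

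$$\tau=e^{-2s_*}/N,\qquad M=\lceil\tau^{-1}\log(2N)\rceil,\qquad\tilde q_j=(1-\tau)q_j,$$

and define the polynomials

$$b_j(x)=(x-q_j)\,\frac{1-(\tilde q_jx)^M}{1-\tilde q_jx},\qquad P=\prod_{j=1}^Nb_j .$$

The degree of $P$ is at most $K_0=NM\le e^{Cp^2k}$.

For $x=e^{i\vartheta}$ and $q_j\ge0$,

$$|1-\tilde q_jx|^2=(1-\tilde q_j)^2+2\tilde q_j(1-\cos\vartheta)\ge(1-\tau)|x-q_j|^2 .$$

The case $q_j<0$ is symmetric. Also $|\tilde q_j|^M\le1/(2N)$. Thus $|b_j|\le(1-\tau)^{-1/2}(1+\frac1{2N})$ on the closed unit disc, and every subproduct of the $b_j$ is bounded there by $2$. Bernstein's inequality gives $|P^{(j)}|\le2K_0^j$ on the disc.

*Step 3: smallness at the inner products.* The polynomial $P$ vanishes at the inner products of far and exceptional pairs. Let $q$ belong to any other pair, with representative $q_j$. Both numbers are positive, so

$$|b_j(q)|\le\frac32\cdot\frac{|q-q_j|}{1-qq_j}=\frac32\,\big|\tanh(\operatorname{artanh}q-\operatorname{artanh}q_j)\big|\le3e^{-k}.$$

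This factor occurs $h$ times, so $|P(q)|\le2e^{-pk^2/2}$. Every term in a derivative of $P^4$ of order at most $3$ contains an undifferentiated factor $P$. At $q$, these derivatives are therefore bounded by $CK_0^3|P(q)|$.

*Step 4: the integral.* Let $x=\tanh s$ with $s\in I$. Then $1-q_jx\ge e^{-2s_*}=N\tau$, and so $1-\tilde q_jx\le(1+1/N)(1-q_jx)$. Consequently

$$|P(\tanh s)|\ge\frac1{2e}\prod_j|\tanh(s-\operatorname{artanh}q_j)|,$$

where a factor with $q_j=\pm1$ equals $1$.

We average $-\log|\tanh(s-\operatorname{artanh}q_j)|$ over $s\in I$. A near entry contributes at most $\pi^2/(4k)$, because $\int_{\mathbb R}\log|\tanh s|\,ds=-\pi^2/4$. A far entry contributes at most $3e^{-2k}\le3/B^2$. The total is at most $Ch^2/k=Cp^2k$. Since $dx\ge e^{-2s_*}ds$ on $I$, Jensen's inequality gives $\int_0^1P^4\ge e^{-Cp^2k}$.

Now take $u(x)=(C'K_0^3)^{-1}\int_0^xP^4$, with $C'$ a large absolute constant. The coefficients of $P^4$ are at most $16$ in modulus, so $u$ has all the stated properties. Only finitely many choices were made, and a fixed tie-breaking rule makes them measurable. $\square$

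### B.6 The Lower Bound in Theorem 2.4

**Proposition B.5.** *There are absolute constants $C_2,C_3$ for which the following holds. Let $p,k$ be as in Lemma B.4, with $B=\lfloor p^3k/4\rfloor\le n$. Suppose that $p=1$ or $pk^2\ge C_2\log n$. Then there is a prior on $v$ with $v_1\ge1$ under which, for $\mu=0$, every algorithm with $B$ noisy queries satisfies*

$$\mathbb P\big(|\hat V-\xi_v(1)|<e^{-C_3p^2k}\big)\le0.52 .$$

*Proof.* Let $K$ be the degree bound in Lemma B.4, rounded up. Draw the $v_j$ independently and uniformly from $[j^{-12},2j^{-12}]$. By conditioning on its random seed, we may assume that the algorithm is deterministic.

*Step 1: the likelihood.* The transcript $o=(o_1,\dots,o_B)$ has dimension $d=B(1+n+n^2)$ and determines the query points $y_1,\dots,y_B$. Given $v$ and the past, $o_b$ has the Gaussian regression law that it would have at fixed query points. So the density of $o$ given $v$ is $\varphi_{\Sigma_v}(o)$, where $\Sigma_v$ is the covariance for the realized points.

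Let $\iota_b$ be the regression residual of $o_b$ on the past, multiplied by the symmetric inverse square root of its covariance. Given $v$ and the past, $\iota_b$ is standard normal. Moreover,

$$Q_{\rm all}:=o^\top\Sigma_v^{-1}o=\sum_b|\iota_b|^2,\qquad\mathbb EQ_{\rm all}=d.$$

*Step 2: the value coordinates.* Hold the query points fixed, and split $o$ into its $B$ value coordinates and its derivative coordinates. Under $\Sigma_v$, let $R$ and $\Gamma$ be the residual and the covariance in the regression of the values on the derivatives. Put $Q=R^\top\Gamma^{-1}R$. By the Schur complement formula, $Q$ is the largest decrease in $Q_{\rm all}$ obtainable by changing only the value coordinates. We claim that $\mathbb EQ\le4B^3$, although the points are chosen adaptively.

An orthogonal matrix $O$ acts on an answer by $(x,g,H)\mapsto(x,Og,OHO^\top)$. If $O$ fixes $y_1,\dots,y_b$, it preserves the law of the first $b$ answers at these fixed points. The linear map $(o_1,\dots,o_b)\mapsto\iota_b$ therefore commutes with $O$.

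A change in the values is fixed by every such $O$. It follows that the resulting change in $\iota_b$ lies in the space $E_b$ of vectors fixed by all such $O$. If $Y=\operatorname{span}(y_1,\dots,y_b)$, then

$$E_b=\mathbb R\oplus Y\oplus\big(Y\otimes Y+\mathbb R\,\mathrm{Proj}_{Y^\perp}\big),\qquad\dim E_b\le b^2+b+2\le4B^2 .$$

Hence $Q\le\sum_b|\mathrm{Proj}_{E_b}\iota_b|^2$. The space $E_b$ is determined before $o_b$ is seen, which proves the claim.

*Step 3: shifting $v$.* Let $u=u(o)$ be the polynomial of Lemma B.4 for the query points, with coefficients $u_j$. Put

$$\gamma=10^{-6}/(KB^3),\qquad v_j'=v_j+\gamma K^{-12}u_j .$$

Then $|v_j'-v_j|\le\gamma j^{-12}\le\gamma v_j$. For a suitable $C_3$, we also have $\xi_{v'}(1)-\xi_v(1)\ge2e^{-C_3p^2k}$.

The matrix $\Sigma_v$ is $n^{-2C_0}I$ plus a combination of positive semidefinite matrices with coefficients $v_j$. So $\pm(\Sigma_{v'}-\Sigma_v)\preceq\gamma\Sigma_v$. Write $\Sigma_{v'}-\Sigma_v=U+E$, where $U$ is the value–value block.

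Up to the factor $\gamma K^{-12}$, each entry of $E$ is a derivative of $u(\langle y,y'\rangle)$ of total order between $1$ and $4$. By (9), $\|E\|\le Cd\,e^{-pk^2/2}$, and $E=0$ if $p=1$. For large $C_2$, this gives

$$\pm E\preceq n^{-10}\Sigma_v,\qquad\pm U\preceq(\gamma+n^{-10})\Sigma_v .$$

Adding $U$ leaves the marginal density of the derivatives and the residual $R$ unchanged. By monotonicity of Schur complements, it changes $\Gamma$ by a factor within $1\pm(\gamma+n^{-10})$. Apply (7) in dimension $B$ to this change, and then in dimension $d$ to the addition of $E$. We obtain

$$\log\frac{\varphi_{\Sigma_{v'}}(o)}{\varphi_{\Sigma_v}(o)}\ge-(\gamma+n^{-10})(B+Q)-2n^{-10}(d+2Q_{\rm all}).$$

Let $\mathcal G$ be the event that $Q\le400B^3$, that $Q_{\rm all}\le100d$, and that each $v_j$ is at least $\gamma j^{-12}$ from the endpoints of its range. Then $\mathbb P(\mathcal G)\ge0.97$. On $\mathcal G$, the joint density at $(v',o)$ is at least $0.99$ times the joint density at $(v,o)$.

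*Step 4: conclusion.* For each $o$, the map $(v,o)\mapsto(v',o)$ is a translation, so it preserves Lebesgue measure. It sends the event $\mathcal S=\{|\hat V-\xi_v(1)|<e^{-C_3p^2k}\}$ into its complement. Therefore

$$1-\mathbb P(\mathcal S)\ge0.99\,\mathbb P(\mathcal S\cap\mathcal G)\ge0.99\,(\mathbb P(\mathcal S)-0.03),$$

and $\mathbb P(\mathcal S)\le0.52$. $\square$

**Proof of the lower bound in Theorem 2.4.** Let $\ell=\log(1/\varepsilon)/(2C_3)$, where we may assume $C_3\ge1$. Then $\ell$ is large and $\ell\le\log n$. If $p^2k\le\ell$, then $e^{-C_3p^2k}\ge\sqrt\varepsilon>C\varepsilon$ and $p^3k\le n$. Lemma B.3 and Proposition B.5 then give $B^*>\lfloor p^3k/4\rfloor$, for every such pair $(p,k)$ that the proposition allows.

First take $p=1$ and $k=\lfloor\ell\rfloor$. This gives $B^*\ge c\ell$.

Next let $k=\lceil C_4(\log n)^{2/3}\ell^{-1/3}\rceil$, with $C_4$ a large constant. If $k>\ell$, then $\log n\ge c\ell^2$, and the first bound already proves the theorem. Otherwise take $p=\lfloor\sqrt{\ell/k}\rfloor\ge1$. Then $p\le\ell^{1/3}\le k$, $p^2k\le\ell$, and $pk^2\ge\frac12C_4^{3/2}\log n\ge C_2\log n$. Hence

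$$B^*\ge c\,p^3k\ge c\,\ell^{3/2}k^{-1/2}\ge c\,\ell^{5/3}(\log n)^{-1/3}.\qquad\square$$

### B.7 Proof of Theorem 2.5

Use the family of B.3 with only $v_2$ nonzero and $v_2\in[2^{-12},2^{-11}]$. By Lemma B.2, $f\in\mathcal F_n(D_0)$ with probability at least $0.99$, after increasing $D_0$ if necessary.

In each part we give two parameter choices that differ by a large multiple of $\varepsilon$. By Lemma B.2, a successful algorithm identifies the correct one with probability at least $0.65$. Pinsker's inequality then bounds the Kullback–Leibler divergence between the two transcripts below by a constant. It suffices to show that this divergence is $O(B\varepsilon^2)$.

(a) Take $\mu=0$ and $v_2\in\{2^{-12},\,2^{-12}(1+C\varepsilon)\}$. Since $f$ vanishes near $0$, its derivatives there carry no information. The conditional mean of each new value does not depend on $v_2$, and its conditional variance is proportional to $v_2$. Each refit thus contributes $O(\varepsilon^2)$ to the divergence.

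(b) Take $v_2=2^{-12}$ and $\mu\in\{0,C\varepsilon\}$. On the sphere, $F(y)=y^\top Hy$ with $H=\mu I+\sqrt{v_2}\,(G_2+G_2^\top)/2$. A refit is determined by one product $Hy$.

We use the standard reduction for matrix–vector queries (as in Simchowitz et al., 2018). By Gram–Schmidt, we may take the query vectors to be orthonormal. Given the earlier answers, the compression of $H$ to the orthogonal complement of the earlier queries is again $\mu I$ plus a Gaussian orthogonal ensemble matrix of the same scale. The next answer therefore depends on $\mu$ only through $y^\top Hy\sim N(\mu,v_2)$, which is independent of its other coordinates. Each refit contributes at most $(C\varepsilon)^2/(2v_2)$. $\square$

### B.8 Proof of Theorem 3.2

*Step 1: the variance.* Given $Z$, the fits $f(Z)$ and $f(-Z)$ are independent, because they use disjoint observations. They have the same law, because swapping $X_j$ and $X_{n+j}$ for all $j$ interchanges them. Since $g$ is odd,

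$$\sigma^2=\tfrac12\mathbb E\operatorname{Var}(f(Z)\mid Z)=\mathbb Eg(Z)^2=\mathbb E\operatorname{Var}_*g(Z).$$

As in B.2, the bias of Algorithm 1 is at most $\eta\,\mathbb E|\nabla g|^2\le\eta\bar{\mathcal E}$.

For $Z,Z'$ of any correlation, $\langle\nabla g(Z),\nabla g(Z')\rangle$ is the average of the four terms $\langle\nabla f(\pm Z),\nabla f(\pm Z')\rangle$. Such a term does not depend on $X_i$ when both arguments of $T$ attached to $X_i$ are below $z_0$. This event has probability at least $\pi_0$. By (6) and Lemma A.1,

$$\operatorname{Var}\langle\nabla g(Z),\nabla g(Z')\rangle\le4\bar\kappa^2/\pi_0 .\tag{10}$$

The error bound follows, and with it the consistency of $\hat\sigma$.

*Step 2: normality of $g$.* Scale so that $\sigma=1$. Then $\bar\kappa\to0$. Let $Z_t=e^{-t}Z+\sqrt{1-e^{-2t}}\,\zeta$, with $\zeta$ an independent copy of $Z$, and put

$$\Theta=\int_0^\infty e^{-t}\langle\nabla g(Z),\nabla g(Z_t)\rangle\,dt .$$

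By (1) and (10), $\mathbb E|\Theta-1|\to0$. For $\chi(s)=\mathbb Ee^{isg(Z)}$, the covariance form of (1) gives

$$\chi'(s)=-s\,\mathbb E[\Theta e^{isg(Z)}]=-s\chi(s)+o(1),$$

uniformly for bounded $s$. Hence $\chi(s)\to e^{-s^2/2}$.

*Step 3: conditioning on $Z$.* Let $\chi_z(s)=\mathbb Ee^{isg(z)}$, with the expectation over the data. Let $\tilde g$ be $g$ computed from an independent data set. The Poincaré inequality gives

$$\mathbb E|\chi_Z(s)-\chi(s)|^2\le s^2\,\mathbb E|\langle\nabla g(Z),\nabla\tilde g(Z)\rangle| .$$

The inner product has mean zero, because $\mathbb Eg(z)=0$ for almost every $z$. The argument for (10), applied to both data sets together, bounds its variance by $4\bar\kappa^2/\pi_0$. Thus $\chi_Z(s)\to e^{-s^2/2}$ in probability.

*Step 4: from the difference to the average.* We show that the conditional law of $\hat\theta-\theta$ given $Z$ converges to $N(0,1)$ in probability. Suppose not. Then, along a subsequence, there are deterministic vectors $z^{(n)}$ with three properties:

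- the conditional law at $z^{(n)}$ stays away from $N(0,1)$ in Lévy distance;
- $\operatorname{Var}f(z^{(n)})$ is bounded, by Markov's inequality;
- $\chi_{z^{(n)}}(s)\to e^{-s^2/2}$ for all rational $s$.

Along a further subsequence, the centered variables $f(z^{(n)})-\mathbb Ef(z^{(n)})$ converge in law to a centered variable $Y$. For an independent copy $Y'$, we have $(Y-Y')/2\sim N(0,1)$.

Cramér's theorem states that independent summands of a normal variable are normal. So $Y\sim N(0,2)$ and $(Y+Y')/2\sim N(0,1)$, which contradicts the first property. The coverage statement now follows from Slutsky's theorem. $\square$

## C Verifying the Assumptions for Regularized Regression

**Proof of Proposition 4.1.** Let $R$ be the matrix with rows $x_i^\top/\sqrt n$. Write $\ell',\ell'',\ell'''$ for the vectors of loss derivatives at $\hat\beta(w)$, and $[a]$ for the diagonal matrix of a vector $a$. Products of vectors are entrywise. Put

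$$H=I+R^\top[w\ell'']R,\qquad P=RH^{-1}R^\top,\qquad u=RH^{-1}x_0/\sqrt n .$$

Differentiating the first-order condition gives $\partial\hat\beta/\partial w_i=-\ell_i'H^{-1}x_i/\sqrt n$. Hence $\nabla\phi=-u\ell'$, and

$$\nabla^2\phi=[u\ell'']P[\ell']+[\ell']P[u\ell'']-[\ell']P[wu\ell''']P[\ell'].$$

Since $H\succeq I$ and $T$ has bounded derivatives, the chain rule gives

$$|\nabla f|\le C\|R\|\,|x_0|/\sqrt n,\qquad\|\nabla^2f\|\le C(1+\|R\|^4)\max_i|u_i| .$$

As $d=O(n)$, the standard net bound for matrices with independent sub-Gaussian rows shows that all moments of $\|R\|$ are bounded. The same is true of $|x_0|/\sqrt n$.

Given the training data and $Z$, each $u_i$ is a linear function of $x_0$ with sub-Gaussian norm at most $C\|R\|/\sqrt n$. The conditional $L^4$ norm of $\max_i|u_i|$ is therefore at most $C\|R\|\sqrt{(\log n)/n}$. It follows that

$$\mathbb E|\nabla f|^4\le C,\qquad\mathbb E\|\nabla^2f\|^4\le C(\log n)^2/n^2 .$$

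Hölder's inequality in $x_0$ completes the proof. $\square$
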